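# The Probe Complexity of Non-Interactive, Locally Private Succinct Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily and Smith showed that $n$ users with items from a universe of size $d$ can privately report a succinct histogram with the optimal error $\Theta(\sqrt{\log d/(\epsilon^2n)})$ while sending one bit each. In their protocol and its error-optimal successors, a typical user computes that bit from a constant fraction of its $\log d$ input bits. We determine, up to constant factors, how much reading is needed in their model (no interaction, public coins, $\epsilon\le1$).

Let $k=\min\{\log d,\log(1/\eta)\}$. For large $d$, small $\eta$ and $n\ge100/\eta^2$, error $\eta$ requires the users to read an expected total of
$$\Omega\left(\frac{\log d}{\epsilon\eta^2}\cdot k\log\frac{2\log d}{k}\right)$$
bits. This holds even with adaptive reads, reports of any length, and $(\epsilon,\delta)$-privacy for $\delta\le1/(100n)$. We match the bound with an efficient, purely private protocol that uses one-bit reports and, up to a constant factor, the optimal number of users.

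For fixed $\epsilon$ and $(\log d)^{1+\Omega(1)}\le n\le d$, optimal error therefore costs $\Theta(\log n\cdot\log(2\log_n d))$ bit reads per user on average. In this range all parties together can run in expected time $n\,\mathrm{polylog}(n)$, although some user must be prepared to read $\Omega(\log d)$ bits.

## 1 Introduction

Suppose a vendor wants to learn which configuration files are common on its customers' devices, without learning much about any one device. Local differential privacy makes this possible with a single bit from each device. Files are long, however, and a device may have to scan its whole file to produce that bit. Is the scan necessary?

There are $n$ users, and user $i$ holds $x_i\in\{0,1\}^L$, where $L=\log d$. (We write $\log$ for base two.) All parties see a public random string. Each user applies a local randomizer to its item and sends the resulting report, an element of a countable set, to a server. There is no other communication.

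**Definition 1.1.** A protocol is *$(\epsilon,\delta)$-LDP* if, for every value of the public string, each user's randomizer $\mathcal R$ satisfies $\Pr[\mathcal R(x)\in E]\le e^\epsilon\Pr[\mathcal R(x')\in E]+\delta$ for all items $x,x'$ and events $E$. We write *$\epsilon$-LDP* when $\delta=0$.

We assume $0<\epsilon\le1$ throughout. Let $f(v)$ be the fraction of users holding $v$. We judge a protocol by two quantities.

- It has **error** $\eta$ if, for every data set, the server's estimates satisfy $\max_v|\hat f(v)-f(v)|\le\eta$ with probability at least $2/3$. A *succinct histogram* presents these estimates as a short list, with $\hat f=0$ off the list.
- Its **work** is the maximum, over data sets, of the expected total number of item bits that the users read. A user may choose each position using public coins, private coins and the bits it has already seen.

Bassily and Smith [BS15] gave the first efficient succinct histogram with error $O(\sqrt{L/(\epsilon^2n)})$, proved that this error is optimal, and reduced the reports to one bit. Later protocols improved the running time and the dependence on the failure probability [BNST17, BNS18, WW22]. They state the users' time as $\tilde O(1)$, which hides powers of $L$. In each of them, a constant fraction of the users hash or encode the item or a long prefix of it. Their work is thus $\Omega(\epsilon nL)$, even if a user skips the computation whenever randomized response would discard it. To our knowledge, no error-optimal protocol with less work was known.

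### 1.1 Our Results

Define
$$\Phi=k_0\log\frac{2L}{k_0},\qquad k_0=\min\{L,\log(1/\eta)\}.$$

**Theorem 1.2.** *There are absolute constants $C,L_0,\eta_0>0$ such that the following holds for $L\ge L_0$, $\eta\le\eta_0$ and $n\ge CL/(\epsilon^2\eta^2)$. The least work of a non-interactive, public-coin $\epsilon$-LDP protocol with error $\eta$ is*
$$\Theta\left(\frac{L\,\Phi}{\epsilon\eta^2}\right).$$

At the optimal error, $n=\Theta(L/(\epsilon^2\eta^2))$, so the average user reads $\Theta(\epsilon\Phi)$ bits.

**Optimal error from few reads.** Our protocol (Section 3) asks for noisy parities of intervals of the item, and most of the intervals are short. The server assembles frequent strings from frequent halves. We cannot always afford enough users to make each assembly step reliable. The server therefore lets a candidate fail some tests and make up for them on longer intervals.

**Near-linear total time.** Fix $\epsilon$ and suppose $L^{1+\Omega(1)}\le n\le d$. A variant of the protocol (Section 4) keeps the optimal error and work, and all parties together run in expected time $n\,\mathrm{polylog}(n)$. No power of $L$ is hidden here, although the data set has $nL$ bits and $L$ may be as large as $n^{0.99}$.

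**A matching lower bound.** Our main technical result (Section 5) is the lower bound in Theorem 1.2. It also covers approximate privacy and computationally unbounded servers. We construct about $\log(L/k_0)$ hard families, each of which is learned economically only by users who read a particular number of bits. A non-interactive protocol has to pay for all of them.

In the range of the previous paragraph, the average user must read $\Theta(\log(2\log_n d))$ words of $\log n$ bits. So optimal error with constantly many word reads per user is possible only when $d\le\mathrm{poly}(n)$.

The savings depend on averaging. In the same range, any hard cap on the number of reads per user must be $\Omega(L)$ (Section 5.3). We do not know whether interaction can reduce the average below the bound of Theorem 1.2.

### 1.2 Other Related Work

Reports about substrings appear in the heuristic of Fanti, Pihur and Erlingsson [FPE16]. Recursive merging of candidate lists is known from sparse recovery [NPR12] and from heavy hitters under per-attribute privacy in the central model [GKMS23]. Our way of tolerating failed tests is modeled on sequential decoding [Fan63]. The hashing and Hadamard transform in Section 4 follow [BNST17].

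Logarithmic overheads are familiar from the average degree of LT codes [Lub02] and from noisy decision trees [FRPU94]. For constant $\eta$, our bound $\Phi=\Theta(\log L)$ is of the same kind. Those results concern a single unknown string. The further factor $\log(1/\eta)$ arises because other users' items can conceal a frequent one.

Learning from partially observed examples was studied in [BD98]. For lossy population recovery, Polyanskiy, Suresh and Wu [PSW17] found a phase transition when half of the bits are visible. Section 5.3 is a simple analogue of their result.

Our lower bound starts, like those of [DJW13, BS15], from Fano's inequality, and it uses an averaged $\chi^2$ bound as in [ACT20]. Its hard distributions have bounded independence and one large atom. Such distributions were studied in [PYY11].

## 2 Building Blocks

**The parity randomizer.** For $S\subseteq[L]$, let $\chi_S(x)=(-1)^{\sum_{a\in S}x_a}$. Put $\rho=(e^\epsilon-1)/(e^\epsilon+1)$, so that $\epsilon/3\le\rho\le\epsilon/2$. We use randomized response [War65], tossing the coin before reading.

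> **Algorithm 1: the randomizer $\mathcal R_S$**
>
> 1. With probability $\rho$, read the bits of $x$ in $S$ and return $\chi_S(x)$.
> 2. Otherwise, read nothing and return a uniform sign.

**Lemma 2.1.** *For every $S$, the randomizer $\mathcal R_S$ is $\epsilon$-LDP and reads $\rho|S|$ bits in expectation. If $S$ is a uniform subset of $I\subseteq[L]$ and $u\in\{0,1\}^I$, then $\mathbb E[\mathcal R_S(x)\chi_S(u)]=\rho\,\mathbf 1[x_I=u]$.*

*Proof.* Each output has probability $(1\pm\rho)/2$, and $(1+\rho)/(1-\rho)=e^\epsilon$. The output has mean $\rho\chi_S(x)$. Finally, $\mathbb E_S[\chi_S(x)\chi_S(u)]=\mathbf 1[x_I=u]$. ∎

**A tail bound.** For a parameter $A>0$, set
$$p=\frac{64A}{n\rho^2\eta^2}.\tag{1}$$

**Lemma 2.2.** *Let $\eta\le1$. Let $Z_1,\dots,Z_n\in\{-1,0,1\}$ be independent with $\Pr[Z_i\ne0]\le ps$, and let $Z=\frac1{np\rho}\sum_iZ_i$. For every real $x$ and either sign,*
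$$\Pr\big[\pm(Z-\mathbb EZ)\ge\eta(s/4+x)\big]\le e^{-A(s+8x)}.$$

*Proof.* We have $\mathrm{Var}\,Z\le s/(np\rho^2)$. Take $\lambda=np\rho^2\eta/8$. Each centered summand of $\lambda Z$ has magnitude at most $\rho\eta/4\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\pm\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\mathrm{Var}\,Z}\le e^{\lambda\eta s/8}.$$
Now apply Markov's inequality and use $\lambda\eta=8A$. ∎

**Removing $\delta$.** The next fact is standard (compare [BNS18]).

**Lemma 2.3.** *For every $(\epsilon,\delta)$-LDP randomizer $\mathcal R$, there is a $2\epsilon$-LDP randomizer $\mathcal R'$ such that $\mathcal R(x)$ and $\mathcal R'(x)$ are within total variation distance $\delta$ for all $x$.*

*Proof.* Let $\mu$ be the law of $\mathcal R(0^L)$. Clip the law of $\mathcal R(x)$ pointwise to $[e^{-\epsilon}\mu,e^\epsilon\mu]$. This removes mass $a\le\delta$ and adds mass $b\le\delta$. The lower envelope has mass at most one and the upper envelope has mass at least one. So a further change of $|a-b|$ between the envelopes restores total mass one. The overall $\ell_1$ change is at most $a+b+|a-b|\le2\delta$. ∎

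## 3 An Efficient Construction with Optimal Work

Let $\eta\le1/2$, and let $\beta\le1/3$ be the allowed failure probability. Set
$$k=\min\Big\{L,\Big\lceil\log\frac1{\eta\beta}\Big\rceil\Big\},\qquad \ell=2^{k+1},\qquad A=\ln\frac{40\ell^2}{\beta},$$
and define $p$ by (1).

Partition $[L]$ into $\lceil L/k\rceil$ intervals of length at most $k$, and make them the leaves of a balanced binary tree. Identify each node with the union of the leaves below it. The tree has $m\le4L/k$ nodes, and
$$\sum_I|I|=O\big(L\log(2L/k)\big).\tag{2}$$

We will need $pm\le1$. If $k<L$, then $A=O(k)$. If $k=L$, then $m=1$. In both cases $Am=O(L+\log(1/\beta))$, so it suffices that
$$n\ge C\,\frac{L+\log(1/\beta)}{\epsilon^2\eta^2}\tag{3}$$
for a suitable absolute constant $C$. Finally, put $X=(\ln m)/(8A)$.

> **Algorithm 2: the interval protocol**
>
> 1. Independently for each user $i$, the public coins choose $I_i$. It equals each node with probability $p$, and equals "idle" otherwise. For a non-idle user, they also choose a uniform subset $S_i\subseteq I_i$.
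> 2. Each non-idle user sends $y_i=\mathcal R_{S_i}(x_i)$. For $u\in\{0,1\}^I$, define
> $$\hat f_I(u)=\frac1{np\rho}\sum_{i:\,I_i=I}y_i\chi_{S_i}(u).$$
> 3. The server visits the nodes from the leaves up. At a leaf, all strings are candidates. At a node $I$ with children $I',I''$, the candidates are the concatenations in $\mathrm{List}_{I'}\times\mathrm{List}_{I''}$. The *deficit* of a candidate $u$ is
> $$D_I(u)=\max\Big\{0,\ \tfrac34-\hat f_I(u)/\eta+D_{I'}(u_{I'})+D_{I''}(u_{I''})\Big\},$$
> with the last two terms omitted at a leaf.
> 4. $\mathrm{List}_I$ consists of the candidates with deficit at most $X$. The server aborts if any list has more than $\ell+m^2$ entries.
> 5. Output each $u\in\mathrm{List}_{[L]}$ whose deficit is zero, with the estimate $\hat f_{[L]}(u)$.

**Theorem 3.1 (Privacy and cost).** *Under (3), Algorithm 2 is $\epsilon$-LDP, uses one-bit reports, and runs in time $\mathrm{poly}(n,L,1/\beta)$. Its work is $O\big(AL\log(2L/k)/(\epsilon\eta^2)\big)$. For $\beta=1/3$, this is $O(L\Phi/(\epsilon\eta^2))$.*

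*Proof.* Privacy follows from Lemma 2.1. On every data set, the expected number of reads is $np\rho\sum_I|I|/2$, so (1) and (2) give the work bound. For $\beta=1/3$, both $k$ and $A$ are $\Theta(k_0)$. Each node has at most $(\ell+m^2)^2$ candidates, and $\ell\le4/(\eta\beta)$, which gives the running time. ∎

**Theorem 3.2 (Error).** *Under (3), for every data set, Algorithm 2 outputs a succinct histogram with $\max_v|\hat f(v)-f(v)|\le\eta$ with probability at least $1-\beta$.*

*Proof.* Let $f_I(u)$ be the fraction of users whose item restricts to $u$ on $I$. Call $u$ *frequent at $I$* if $f_I(u)>\eta/2$. Each node has at most $\min\{2/\eta,2^L\}\le\ell$ frequent strings. Call an item $v$ *heavy* if $f(v)\ge\eta$.

A *subtree at $I$* is a set $W$ of nodes at or below $I$ that contains the parent of each of its members other than $I$. The empty set is allowed. There are at most $4^s$ subtrees at $I$ of size $s$, by the bound on Catalan numbers. Extend the recursion for $D_I$ to all strings. Unfolding it gives
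$$D_I(u)=\max_W\Big(\tfrac34|W|-\hat f_W(u)/\eta\Big),\qquad \hat f_W(u)=\sum_{J\in W}\hat f_J(u_J),$$
where $W$ ranges over the subtrees at $I$. By Lemma 2.1, $\mathbb E\hat f_W(u)=\sum_{J\in W}f_J(u_J)$. Lemma 2.2 applies to $\hat f_W(u)$ with $s=|W|$. Since $4\ell e^{-A}\le1/2$,
$$\sum_{s\ge1}4^s\ell^{s+1}e^{-As}\le8\ell^2e^{-A}=\beta/5.\tag{4}$$

**Claim 3.3.** *Fix a node $I$ and $x\ge0$. The probability that some heavy $v$ has $D_I(v_I)>x$ is at most $e^{-8Ax}\beta/5$.*

If $v$ is heavy, then $\mathbb E\hat f_W(v)\ge\eta|W|$ for all $W$. A deficit above $x$ thus requires a nonempty $W$ for which $\hat f_W(v)$ is below its mean by at least $\eta(|W|/4+x)$. Apply Lemma 2.2, sum over $W$ and the at most $\ell$ heavy items, and use (4).

**Claim 3.4.** *Fix a node $I$ and $x\ge0$. The expected number of strings $u$ that are not frequent at $I$ and have $D_I(u)\le x$ is at most $e^{8Ax}\beta/5$.*

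For $u$ not frequent at $I$, let $W(u)$ consist of the nodes $J$ at or below $I$ where $u_J$ is not frequent. Frequencies can only fall as intervals grow, so $W(u)$ is a nonempty subtree at $I$. It depends only on $u$ and the data.

Fix a subtree $W$ of size $s\ge1$. The interval $I$ is partitioned into at most $s+1$ pieces: the leaves of the full tree that lie in $W$, and the children of members of $W$ that lie outside $W$. If $W(u)=W$, then $u$ has at most $2^k$ possible values on a piece of the first kind, and it is frequent on each piece of the second kind. So at most $\ell^{s+1}$ strings have $W(u)=W$.

Each such string has $\mathbb E\hat f_W(u)\le\eta s/2$. For its deficit to be at most $x$, the value $\hat f_W(u)$ must exceed its mean by at least $\eta(s/4-x)$. Lemma 2.2 and (4) now prove the claim.

Recall that $e^{8AX}=m$. Each of the following statements fails with probability at most $\beta/5$.

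1. Every heavy item has deficit at most $X$ at every node. This is Claim 3.3 with $x=X$, summed over the nodes.
2. Every heavy item has deficit zero at the root. This is Claim 3.3 with $x=0$.
3. At every node, at most $m^2$ non-frequent strings have deficit at most $X$. This follows from Claim 3.4 with $x=X$, Markov's inequality and a union bound.
4. Every string with deficit zero at the root is frequent. This is Claim 3.4 with $x=0$.
5. Every $u$ frequent at the root has $|\hat f_{[L]}(u)-f(u)|\le\eta/4$. By Lemma 2.2, this fails with probability at most $2\ell e^{-A}$.

Suppose all five hold. The server does not abort, and it outputs every heavy item. Each output item is frequent, so it is estimated to within $\eta/4$. Every other item has frequency below $\eta$. ∎

**Note.** In the *unique heavy hitter* problem of [BS15], every user holds either one common item or nothing. Let users with nothing send uniform signs. Each node then has at most one frequent string, so the proof above works with $k=1$. For constant $\beta$, the work becomes $O(L\log L/(\epsilon\eta^2))$. Bassily and Smith reduce the general problem to this one at essentially no cost in error. By Theorem 1.2, the two problems differ in work by a factor $\Omega(\Phi/\log L)$.

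## 4 A Protocol with Near-Linear Total Time

When $\eta$ is polynomially small in $L$, we can afford to make every test reliable. Hashing then makes the server fast.

**Theorem 4.1.** *Fix $\gamma>0$. Suppose $L\ge2$, $2^{-L}\le\eta\le L^{-\gamma}$ and $n\ge C_\gamma L/(\epsilon^2\eta^2)$ for a sufficiently large $C_\gamma$. There is an $\epsilon$-LDP succinct histogram protocol with one-bit reports, error $\eta$ and work $O_\gamma(L\Phi/(\epsilon\eta^2))$. Its expected running time, summed over all parties, is $n\,\mathrm{polylog}(n)$.*

*Proof.* Use the tree of Section 3 with $k=\lceil\log(1/\eta)\rceil$, together with an extra copy $*$ of the root. Let $h$ be the least integer with $2^h\ge1024/\eta^2$. Put $A=\ln(20(m+1)2^h)=O_\gamma(k)$. Then $p(m+1)\le1$.

Each node $I$, including $*$, gets an independent, public, uniformly random linear map $H_I:\mathbb F_2^I\to\mathbb F_2^h$. Assign users to nodes as before. A user assigned to $I$ gets a public uniform $a_i\in\mathbb F_2^h$, and runs Algorithm 1 with $S_i$ equal to the support of $H_I^{\mathsf T}a_i$. Privacy and work follow as in Theorem 3.1.

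Let $F_I(z)$ be the fraction of all users whose restriction to $I$ hashes to $z$. One fast Hadamard transform computes
$$\hat F_I(z)=\frac1{np\rho}\sum_{i:\,I_i=I}y_i(-1)^{\langle a_i,z\rangle}$$
for all $z$. Given the hash maps, these estimates are unbiased. By Lemma 2.2, with probability at least $9/10$, all of them at all nodes are accurate to within $\eta/4$. Assume that they are.

At a leaf, the server lists all strings. At an internal node, it keeps a concatenation $u$ if $\hat F_I(H_Iu)\ge3\eta/4$. It outputs the root's list with the estimates $\hat F_*(H_*u)$. Every heavy item survives.

To bound the lists, define sets $\mathcal C_I$ by the same recursion, but with the test $F_I(H_Iu)\ge\eta/2$. These sets contain the server's lists, and $\mathcal C_I$ depends only on the hash maps at or below $I$. We show by induction that $\mathbb E|\mathcal C_I|\le8/\eta$.

A leaf has at most $2/\eta$ strings. At an internal node, at most $4/\eta$ strings have $f_I(u)>\eta/4$. Any other string passes only if the strings colliding with it have total frequency at least $\eta/4$. By Markov's inequality, this has probability at most $4\cdot2^{-h}/\eta$. The two children's sets and $H_I$ are independent, so
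$$\mathbb E|\mathcal C_I|\le\frac4\eta+\frac{4\cdot2^{-h}}\eta\Big(\frac8\eta\Big)^2\le\frac8\eta.$$
Similarly, the probability that some member of $\mathcal C_{[L]}$ has colliding frequency above $\eta/2$ under $H_*$ is at most $(8/\eta)(2\cdot2^{-h}/\eta)\le1/64$. Outside this event, all output estimates are accurate to within $3\eta/4$.

It remains to bound the time. By linearity, the server can hash each child's strings once, and obtain the hash of a concatenation by one addition in $\mathbb F_2^h$. Up to a factor $\mathrm{polylog}(n)$, its time is at most a random variable with expectation
$$O\Big(n+m2^h+\sum_I\big(|I|/\eta+1/\eta^2\big)\Big)\le n\,\mathrm{polylog}(n).$$
Stop the server at ten times the resulting bound. The total failure probability is at most $1/10+1/64+1/10<1/3$. A user assigned to $I$ takes $O(h|I|)$ steps. So the users' expected total time is $O(n+nph\sum_I|I|)\le n\,\mathrm{polylog}(n)$. ∎

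## 5 Tight Lower Bound on the Work

**Our technique.** We plant a frequent string among strings of $t$ symbols from an alphabet of size $B$. The remaining probability is arranged so that any $j$ symbols are exactly uniform. We then write the symbols in unary, scatter their positions among the $L$ bits, and add a random mask.

A user who reads $c$ bits notices about $ct/L$ symbols. We show that its report carries $O(\epsilon\eta^2\min\{1,(ct/(jL))^2\})$ information about the planted string. Because of the square, the information per bit read peaks at $c\approx jL/t$ and decays on both sides. The costs of geometrically spaced values of $t$ therefore add up.

The large alphabet makes each scale expensive. The server needs $t\log B$ bits of information, so one scale costs about $Lj\log B/(\epsilon\eta^2)$ reads. We can arrange that $j\log B=\Omega(k_0)$.

### 5.1 Main Result

Let $c_i$ be the number of distinct bits that user $i$ reads on a uniformly random item. It is a random variable over the item and all coins. The work is at least $\sum_i\mathbb Ec_i$.

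**Theorem 5.1 (Lower bound on the work).** *Let $L\ge3072$, $\eta\le2^{-12}/10$, $n\ge100/\eta^2$ and $\delta\le1/(100n)$. Every non-interactive, public-coin $(\epsilon,\delta)$-LDP protocol with error $\eta$ satisfies*
$$\sum_i\mathbb Ec_i=\Omega\left(\frac{L\Phi}{\epsilon\eta^2}\right).$$

Together with Theorems 3.1 and 3.2, this proves Theorem 1.2.

Put $w=10\eta$. Call a triple $(B,j,t)$ of positive integers *admissible* if $B\ge8$, $t\ge2j$, $tB\le L$, and at least one of the following holds:
$$\text{(i) } j=1\text{ and }wB\le1;\qquad\qquad\text{(ii) } w\,(etB/j)^j\le1.$$

**Lemma 5.2 (One scale).** *Under the hypotheses of Theorem 5.1, every admissible triple satisfies*
$$\sum_i\mathbb E\min\Big\{1,\Big(\frac{tc_i}{jL}\Big)^2\Big\}\ge\frac{t\ln B}{2^{20}\epsilon w^2}.$$

We prove the lemma in Section 5.2, after deducing the theorem.

*Proof of Theorem 5.1.* Let $\kappa=\min\{\log(1/w),L/256\}\ge12$ and $\Lambda=\log(L/\kappa)\ge8$. Choose $j$ and $B$ as follows.

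- If $\kappa<2\Lambda$, take $j=1$ and $B=2^{\lfloor\kappa/4\rfloor}$. Then (i) holds.
- If $\kappa\ge2\Lambda$, take $j=\lfloor\kappa/(2\Lambda)\rfloor\ge\kappa/(4\Lambda)$ and $B=2^{\lfloor\Lambda/2\rfloor}$. Whenever $tB\le L$, we have $etB/j\le4e\Lambda2^\Lambda\le2^{2\Lambda}$. Hence $(etB/j)^j\le2^\kappa\le1/w$, and (ii) holds.

In both cases $8\le B\le2^{\Lambda/2}$, $j\le\kappa$ and $j\log B\ge\kappa/16$. So $(B,j,2^\nu j)$ is admissible for $\nu=1,\dots,\lfloor\Lambda/2\rfloor$. For each such $\nu$, Lemma 5.2 gives
$$\sum_i\mathbb E\Big[2^{-\nu}\min\{1,(2^\nu c_i/L)^2\}\Big]\ge\frac{j\ln B}{2^{20}\epsilon w^2}.$$
For any $a\ge0$, we have $\sum_\nu2^{-\nu}\min\{1,(2^\nu a)^2\}\le4a$. Indeed, the terms with $2^\nu a\le1$ and those with $2^\nu a>1$ form two geometric series, each with sum at most $2a$. Summing over $\nu$ yields
$$\frac4L\sum_i\mathbb Ec_i\ge\Big\lfloor\frac\Lambda2\Big\rfloor\frac{j\ln B}{2^{20}\epsilon w^2}=\Omega\Big(\frac{\kappa\Lambda}{\epsilon\eta^2}\Big).$$
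Finally, $k_0/256\le\kappa\le k_0$ and $\Lambda\ge\frac12\log(2L/k_0)$, so $\kappa\Lambda=\Omega(\Phi)$. ∎

**Corollary 5.3.** *Fix $\epsilon$ and $\gamma>0$, and let $L^{1+\gamma}\le n\le d$ with $d$ sufficiently large. For error $C'\sqrt{L/n}$, where $C'$ is a sufficiently large constant, the optimal work per user is $\Theta(\log n\cdot\log(2\log_nd))$. If items are stored in words of $\lceil\log n\rceil$ consecutive bits, the optimal average number of word reads is $\Theta(\log(2\log_nd))$.*

*Proof.* Here $k_0=\Theta(\log n)$, so the first statement follows from Theorem 1.2. A word read can be simulated by $\lceil\log n\rceil$ bit reads, which gives the lower bound for words. In Algorithm 2, a user assigned to $I$ touches at most $|I|/\log n+2$ words. The upper bound follows from (2) and $p\le1/m$. ∎

### 5.2 Proof of Lemma 5.2

Fix an admissible triple and let $G=\mathbb Z_B^t$. For $\alpha\in G$, let $\psi_\alpha(z)=e^{2\pi\sqrt{-1}\langle\alpha,z\rangle/B}$, and let $|\alpha|$ be the number of nonzero coordinates of $\alpha$. Norms and Fourier coefficients of functions on $G$ refer to the uniform probability measure. For a distribution $P$ on $G$, write $\tilde P(\alpha)=\mathbb E_{z\sim P}\psi_\alpha(z)$. Information is measured in nats.

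**Claim 5.4 (A concealed atom).** *There is a distribution $P$ on $G$ such that*

*(a) $P(0)\ge P(z)+w/2$ for all $z\ne0$;*

*(b) $\tilde P(\alpha)=0$ for $1\le|\alpha|\le j$, and $|\tilde P(\alpha)|\le2w$ for $|\alpha|>j$.*

*Proof.* In case (i), let $P$ output $0$ with probability $w$, a uniform element of $(\mathbb Z_B\setminus\{0\})^t$ with probability $w(B-1)$, and a uniform element of $G$ otherwise. For $\alpha\ne0$,
$$\tilde P(\alpha)=w+w(B-1)\Big(\frac{-1}{B-1}\Big)^{|\alpha|},$$
which gives (b). For $z\ne0$, we have $P(0)-P(z)\ge w-w(B-1)^{1-t}\ge w/2$.

In case (ii), let $K=\sum_{|\alpha|\le j}\psi_\alpha$. This function is real and has mean one. It satisfies $|K(z)|\le K(0)\le(etB/j)^j\le1/w$. Hence
$$P(z)=w\,\mathbf 1[z=0]+\frac{1-wK(z)}{B^t}$$
is a probability distribution. For $\alpha\ne0$, it has $\tilde P(\alpha)=w\,\mathbf 1[|\alpha|>j]$, which gives (b).

The ratio $K(0)/B^t$ is the probability that a uniform $\alpha$ has at least $t-j$ zero coordinates. By Markov's inequality, it is at most $(t/B)/(t-j)\le1/4$. So $P(0)-P(z)\ge w(1-2K(0)/B^t)\ge w/2$. ∎

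**The experiment.** Choose a uniform mask $r\in\{0,1\}^L$ and a uniform injection $\sigma:[t]\times\mathbb Z_B\to[L]$, independently of each other and of the protocol's coins. With $e_a$ denoting the $a$-th unit vector, define the injective map
$$\phi(z)=r\oplus\bigoplus_{b=1}^te_{\sigma(b,z_b)}.$$
Draw a uniform $V\in G$ and independent $N_1,\dots,N_n\sim P$. Give user $i$ the item $\phi(V+N_i)$.

Let $T$ consist of $r$, $\sigma$ and the public coins. For each value of the public coins, replace each randomizer $\mathcal R_i$ by the randomizer $\mathcal R_i'$ of Lemma 2.3. Call the resulting reports $Y_1,\dots,Y_n$.

**Claim 5.5.** $\sum_iI(V;Y_i\mid T)\ge\frac13t\ln B$.

*Proof.* Given $V$ and $T$, the items are i.i.d. The expected squared $\ell_2$ distance between their empirical distribution and their law is at most $1/n$. So the $\ell_\infty$ distance exceeds $\eta$ with probability at most $1/(n\eta^2)\le1/100$. Replacing the randomizers changes the probability of any event by at most $n\delta\le1/100$.

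Thus, with probability at least $0.64$, all of the server's estimates are within $2\eta$ of the law of the items. The gap in Claim 5.4(a) is $5\eta$, so in that event $V$ is the unique maximizer of $\hat f(\phi(z))$. By Fano's inequality and $t\ln B\ge2\ln8$,
$$I(V;Y_1,\dots,Y_n\mid T)\ge0.64\,t\ln B-\ln2\ge\tfrac13t\ln B.$$
The reports are independent given $V$ and $T$, so the left side is at most $\sum_iI(V;Y_i\mid T)$. ∎

**A second difference.** To relate information to reads, we perturb two disjoint random sets of symbols. Independently label each $b\in[t]$ with 1 or 2, each with probability $\theta=1/(2j)$, and with 0 otherwise. Let $\xi\in G$ have independent uniform entries on the coordinates labeled 1 and zeros elsewhere. Define $\xi'$ in the same way from the label 2. For $g:G\to\mathbb R$, put
$$\Delta g(z)=\mathbb E_{\xi,\xi'}\big[g(z)-g(z+\xi)-g(z+\xi')+g(z+\xi+\xi')\big].$$

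**Claim 5.6.** $\sum_{|\alpha|>j}|\hat g(\alpha)|^2\le121\,\|\Delta g\|_\infty\|\Delta g\|_1$.

*Proof.* If $|\alpha|=s$, then $\psi_\alpha$ is an eigenfunction of $\Delta$ with eigenvalue $1-2(1-\theta)^s+(1-2\theta)^s$. This is the probability that both labels 1 and 2 occur among $s$ given coordinates, so it is nondecreasing in $s$. For $s=j+1$, it is at least the probability that each occurs exactly once:
$$(j+1)j\,\theta^2(1-1/j)^{j-1}\ge\frac1{4e}>\frac1{11},$$
where $0^0=1$. By Parseval's identity, the sum in the claim is at most $121\|\Delta g\|_2^2$. Finally, $\|\Delta g\|_2^2\le\|\Delta g\|_\infty\|\Delta g\|_1$. ∎

Fix a user $i$, and write $M_i=\mathbb E\min\{1,(tc_i/(jL))^2\}$. Given $T$, let $g_y(z)=\Pr[\mathcal R_i'(\phi(z))=y]$.

**Claim 5.7.** $\mathbb E_T\sum_y\|\Delta g_y\|_1\le16M_i+8\delta$.

*Proof.* Passing from $\mathcal R_i'$ back to $\mathcal R_i$ changes each of the four terms of $\Delta$ by at most $2\delta$, summed over $y$. So it suffices to prove the bound $16M_i$ for $\mathcal R_i$.

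Draw the user's public and private coins. They fix a deterministic decision tree. Draw a uniform $z\in G$, and run this one tree on the images under $\phi$ of the four corners
$$z,\qquad z+\xi,\qquad z+\xi',\qquad z+\xi+\xi'$$
of a square. Add the indicator vectors of the four reports with signs $+,-,-,+$. By convexity, the quantity to be bounded is at most the expected $\ell_1$ norm of this sum. That norm is at most 4.

The sum vanishes if the reports agree along both $\xi$-edges, or along both $\xi'$-edges. Otherwise they disagree along some $\xi$-edge and some $\xi'$-edge, and these two edges share a corner. At that corner, the tree must read both a position changed by the $\xi$-edge and a position changed by the $\xi'$-edge. We show that this has probability at most $M_i$ for each of the four corners, which finishes the proof.

Fix one of the four corners. Because of the mask $r$, its image under $\phi$ is uniform and independent of $\sigma$, $z$, $\xi$, $\xi'$ and the labels. The set $S$ of positions read there is therefore independent of all of these, even though the tree is adaptive. Moreover, $|S|$ has the law of $c_i$.

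A $\xi$-edge can change only the positions $\sigma(b,z_b)$ and $\sigma(b,z_b+\xi_b)$ with $b$ labeled 1. A $\xi'$-edge can likewise change only two positions for each $b'$ labeled 2. For $b\ne b'$, each of the four resulting pairs of positions is a uniform pair of distinct elements of $[L]$. Given $S$, the probability that some such pair lies in $S$ is at most
$$t(t-1)\theta^2\cdot4\cdot\frac{|S|(|S|-1)}{L(L-1)}\le\Big(\frac{t|S|}{jL}\Big)^2.$$
It is also at most one. Averaging over $S$ gives $M_i$. ∎

**Claim 5.8.** $I(V;Y_i\mid T)\le2^{17}\epsilon w^2(M_i+\delta)$.

*Proof.* Fix $T$. Since $V$ is uniform, the probability of the report $y$ is the mean $\bar g_y$ of $g_y$. We discard reports with $\bar g_y=0$. Given $V=v$, the probability of $y$ is
$$\mathbb E_{N\sim P}\,g_y(v+N)=\sum_\alpha\hat g_y(\alpha)\tilde P(\alpha)\psi_\alpha(v).$$
Bound KL divergence by $\chi^2$ divergence, and apply Parseval's identity and Claim 5.4(b). For this value of $T$, we get
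$$I(V;Y_i)\le\sum_y\frac1{\bar g_y}\sum_{\alpha\ne0}|\hat g_y(\alpha)\tilde P(\alpha)|^2\le4w^2\sum_y\frac1{\bar g_y}\sum_{|\alpha|>j}|\hat g_y(\alpha)|^2.$$
Since $\mathcal R_i'$ is $2\epsilon$-LDP,
$$\|\Delta g_y\|_\infty\le2(\max g_y-\min g_y)\le2(e^{2\epsilon}-1)\bar g_y\le13\epsilon\bar g_y.$$
Claim 5.6 now gives $I(V;Y_i)\le6292\,\epsilon w^2\sum_y\|\Delta g_y\|_1$. Average over $T$ and apply Claim 5.7. ∎

Claims 5.5 and 5.8 together give
$$\tfrac13t\ln B\le2^{17}\epsilon w^2\Big(\sum_iM_i+n\delta\Big).$$
Since $w\le2^{-12}$ and $n\delta\le1/100$, the term involving $n\delta$ is less than $\frac16t\ln B$. Lemma 5.2 follows. ∎

### 5.3 Some Users Must Read Much More

In Algorithm 2, Hoeffding's inequality shows that with probability $1-\beta$, every set $S_i$ has size at most $L/2+\sqrt{L\ln(n/\beta)/2}$. We can make this a hard cap by having any user with a larger set send a uniform sign. This adds at most $\beta$ to the failure probability. The next proposition, in the spirit of [PSW17], limits how far the cap can be lowered.

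**Proposition 5.9.** *Let $s=\lfloor\log(1/(5\eta))\rfloor$ satisfy $1\le s\le L$, and let $n\ge100/\eta^2$. Consider any protocol with error $\eta$, even an interactive or non-private one, in which no user ever reads more than $q\le L$ bits. Then*
$$q\ge\frac L2\,\big(2500\,Ln\eta^2\big)^{-1/(2s)}.$$

*Proof.* For $b\in\{0,1\}$, let $P_b$ be the equal mixture of two distributions.

- The first draws a uniform $u\in[0,1]$ and then $L$ independent Bernoulli($u$) bits.
- The second draws a uniform $s$-element set $J\subseteq[L]$ and then a uniform string that vanishes outside $J$ and has parity $b$.

We have $P_0(0^L)-P_1(0^L)=2^{-s}\ge5\eta$. As in Claim 5.5, the protocol identifies $b$ from $n$ independent items with probability at least $0.65$.

Both distributions are exchangeable. So the answers to $q$ distinct reads, however they are chosen, have the law of the first $q$ bits. The Hamming weight of these bits is a sufficient statistic for $b$.

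The first component gives each weight in $\{0,\dots,q\}$ probability at least $1/(2(q+1))$. The second component reveals nothing about $b$ unless $J\subseteq[q]$. So the two laws of the weight have $\ell_1$ distance at most $(q/L)^s$, and hence $\chi^2$ divergence at most $4L(q/L)^{2s}$.

The $n$-fold products of these laws have total variation distance at least $0.3$. By Pinsker's inequality, $4nL(q/L)^{2s}\ge0.18$. Multiplying by $4^s\ge1/(100\eta^2)$ and rearranging gives the result. ∎

For fixed $\epsilon$ and optimal error, $n\eta^2=O(L)$. If $L^{1+\Omega(1)}\le n\le d$, the proposition gives $q=\Omega(L)$. If $L^{\omega(1)}\le n\le d^{o(1)}$, it gives $q\ge(1/2-o(1))L$. In the latter range, Algorithm 2 has optimal error and work up to constant factors, and an optimal cap up to a factor $1+o(1)$.

## References

[ACT20] J. Acharya, C. Canonne and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.

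[BD98] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *JCSS*, 1998.

[BNS18] M. Bun, J. Nelson and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.

[BNST17] R. Bassily, K. Nissim, U. Stemmer and A. Thakurta. Practical locally private heavy hitters. *NeurIPS*, 2017.

[BS15] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

[DJW13] J. Duchi, M. Jordan and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

[Fan63] R. Fano. A heuristic discussion of probabilistic decoding. *IEEE Trans. Inf. Theory*, 1963.

[FPE16] G. Fanti, V. Pihur and Ú. Erlingsson. Building a RAPPOR with the unknown. *PoPETs*, 2016.

[FRPU94] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[GKMS23] B. Ghazi, R. Kumar, P. Manurangsi and T. Steinke. Algorithms with more granular differential privacy guarantees. *ITCS*, 2023.

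[Lub02] M. Luby. LT codes. *FOCS*, 2002.

[NPR12] H. Ngo, E. Porat and A. Rudra. Efficiently decodable compressed sensing by list-recoverable codes and recursion. *STACS*, 2012.

[PSW17] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[PYY11] R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Struct. Algorithms*, 2011.

[War65] S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

[WW22] H. Wu and A. Wirth. Asymptotically optimal locally private heavy hitters via parameterized sketches. *AISTATS*, 2022.
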